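# The Limits of Popularity Rules for Competitive Assortments Under Type-Primary Consumer Choice

Claude

*Autonomous unpublished manuscript*

This paper examines how much the popularity ranking of products reveals about competitive assortments. We work in the type-primary nested logit game of Kök and Xu (2011), where two symmetric brands choose assortments and prices simultaneously and pay a common fixed cost per product. We determine exactly which assortments can occur in a pure equilibrium. A more popular type is always offered by at least as many brands as a less popular one, and every pair of assortments with this property is an equilibrium of some instance. The property is not a consequence of ordered best responses, and it can fail when the brands have different fixed costs. We then show that it cannot be sharpened into a short list of candidates. With $n$ types, $n$ odd, any list that depends only on the ranking and contains an equilibrium whenever one exists has $\Omega(2^n/\sqrt n)$ entries. This is tight within a factor $O(\sqrt n)$. Moreover, for every fixed rational nesting parameter greater than one, deciding whether an exact pure equilibrium exists is NP-hard when the data are encoded in binary.

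*Key words:* assortment competition; pricing; nested multinomial logit model; popular sets; computational complexity

## 1. Introduction

A category with a few dozen product types admits far too many assortments to examine one by one. Managers therefore rank the types by popularity and choose a cutoff. Van Ryzin and Mahajan (1999) justify this practice under multinomial logit (MNL) demand with a common exogenous price.

Kök and Xu (2011) extend the analysis to two brands, endogenous prices, and nested logit demand. Consumers choose either the brand first (brand-primary) or the product type first (type-primary), and management is either centralized or decentralized. In three of these four models, their results leave $O(n^2)$ candidate assortments for $n$ types.

The fourth model, competition under type-primary choice, is less well understood. For symmetric brands with fixed-plus-linear costs, their Proposition 8 states that the union of the equilibrium assortments consists of the most popular types. They report the corresponding property of the intersection only for identical exogenous prices, and their footnote 8 leaves the underlying best-response property open under endogenous pricing. They also leave existence open, and they compute equilibria with endogenous prices only for $n\le2$. They note that combinatorial games are hard in general, but give no hardness result for this game, in which an instance is just $n+2$ numbers.

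We make three contributions. First, under the assumptions of their Proposition 8, we prove the intersection property with endogenous prices. We also prove that the ranking imposes no restriction beyond the union and intersection properties.

Second, we show that the best-response property of footnote 8 is false. So is part (ii) of their Proposition 8, if it is read as applying to arbitrary rival prices. Our proof of the equilibrium structure, including the union property, therefore takes a different route. It uses the equality of the brands' fixed costs, and we show that both properties can fail without that equality.

Third, we prove that this model has no counterpart of the short candidate lists available in the other three. A single best-selling type can force the brands to divide all other types into two groups of exactly equal weight. This yields an unconditional exponential lower bound on candidate lists, and it makes the existence question NP-hard.

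Several papers establish positive results for related games. Anderson and de Palma (1992), Li and Huh (2011), and Gallego and Wang (2014) study nested logit competition in which firms correspond to nests. Nocke and Schutz (2018) analyze multiproduct pricing as an aggregative game, and Federgruen and Hu (2015) study price and assortment competition under extended affine demand. Besbes and Sauré (2016) consider MNL competition with display constraints and obtain a Pareto-dominant equilibrium when the retailers' product sets do not overlap. In our setting, the brands pay to enter nests and may meet inside them.

Hardness is known for a single firm under general nested logit models (Davis et al. 2014), with product-specific fixed costs (see Kunnumkal and Martínez-de-Albéniz 2019), and for mixed logit pricing (Zhu et al. 2026). Reductions from Partition are standard in that literature. Caragiannis et al. (2017) study the complexity of price equilibria with several buyer types. Our instances have one consumer segment, one fixed cost, and two identical firms. We borrow the standard linearization of logit revenue (Rusmevichientong et al. 2010, Davis et al. 2014).

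Section 2 describes the game. Section 3 characterizes equilibrium assortments, and §4 gives the lower bounds. Section 5 compares the models, and §6 concludes. The appendix contains the proofs.

## 2. Model

Brands $X$ and $Y$ simultaneously choose assortments $S_X,S_Y\subseteq\{1,\dots,n\}$ and prices. Type $t$ has expected utility $u_t$ under either brand, and the no-purchase option has expected utility $u_0$. An offered product with demand $P$ costs $\kappa+(c+\alpha)P$, where $\kappa>0$. The nesting parameter is $\mu>1$. Write

$$\gamma=1/\mu,\qquad \sigma=1-\gamma,\qquad k=\kappa/\mu,\qquad a_t=e^{(u_t-c-\alpha-u_0)/\mu}.$$

We call $a_t$ the *weight* of type $t$. A type with a larger weight is more popular, and $a_1\ge\dots\ge a_n$. The popular sets are $\mathbf P=\{\varnothing,\{1\},\dots,\{1,\dots,n\}\}$.

Let $m_{bt}\in\mathbb R$ be brand $b$'s markup over $c+\alpha$ on type $t$. Put $x_t=e^{-m_{Xt}}$ for $t\in S_X$ and $x_t=0$ otherwise, and define $y_t$ likewise for $Y$. Under type-primary choice, the demand for $X$'s product of type $t$ is

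$$P_{Xt}=\frac{a_tx_t(x_t+y_t)^{-\sigma}}{D},\qquad D=1+\sum_t a_t(x_t+y_t)^\gamma ,$$

and symmetrically for $Y$. Brand $b$'s profit, divided by $\mu$, is $\rho_b-k|S_b|$, where we call $\rho_b=\gamma\sum_{t\in S_b}m_{bt}P_{bt}$ its *revenue*.

An *equilibrium* is a pure Nash equilibrium in assortments and prices. A *price equilibrium* is one in which the assortments are held fixed. A type is *exclusive* if exactly one brand offers it and *shared* if both do.

For $\rho,y\ge0$, and with $x=e^{-m}$, define

$$f(m;\rho,y)=\gamma mx(x+y)^{-\sigma}-\rho\left[(x+y)^\gamma-y^\gamma\right],\qquad \psi(\rho,y)=\max_m f(m;\rho,y).$$

The index $\psi$ is the value of a product per unit of weight, net of cannibalization. Lemma 1 in the appendix shows that it is positive and decreasing in $\rho$, and that the unique maximizer satisfies

$$m(1-\sigma s)=1+\rho,\qquad s=x/(x+y).\tag{1}$$

This is the pricing rule in Proposition 7 of Kök and Xu (2011).

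Fix $Y$'s strategy and let $B_X=1+\sum_ta_ty_t^\gamma$. If a strategy of $X$ has assortment $S$, revenue $\rho'$, and denominator $D'$, then for every $\rho$,

$$(\rho'-\rho)D'=\sum_{t\in S}a_tf(m_{Xt};\rho,y_t)-\rho B_X.\tag{2}$$

Hence the largest revenue $R(S)$ attainable with $S$ is the unique root $R\ge 0$ of

$$\sum_{t\in S}a_t\psi(R,y_t)=RB_X,\tag{3}$$

and it is attained exactly when all markups satisfy (1) with $\rho=R(S)$. Exchanging one product for another leaves fixed costs unchanged, so a best response also satisfies

$$a_j\psi(\rho_X,y_j)\ge a_i\psi(\rho_X,y_i)\qquad\text{for } j\in S_X,\ i\notin S_X.\tag{4}$$

The same statements hold for $Y$.

By (1), brand $b$'s equilibrium markup on an exclusive type is $\mu(1+\rho_b)$. On a shared type, $Y$'s within-type share $s$ solves

$$\ln\frac{s}{1-s}=\frac{1+\rho_X}{1-\sigma(1-s)}-\frac{1+\rho_Y}{1-\sigma s}.\tag{5}$$

The left side increases in $s$ from $-\infty$ to $\infty$, and the right side decreases. The solution is thus unique and smooth in $(\rho_X,\rho_Y)$, and it exceeds $1/2$ exactly when $\rho_X>\rho_Y$. In particular, brand $b$ charges one markup $m_b<\mu(1+\rho_b)$ on all shared types.

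## 3. The Structure of Competitive Assortments

### 3.1. Common Fixed Cost

Our first result identifies everything that the ranking implies about an equilibrium assortment.

**Proposition 1.** *Fix $\mu>1$.*

(i) *In every equilibrium, if $a_i>a_j$, then at least as many brands offer type $i$ as offer type $j$. With distinct weights, therefore, $S_X\cup S_Y\in\mathbf P$ and $S_X\cap S_Y\in\mathbf P$.*

(ii) *Conversely, if $S_X\cup S_Y\in\mathbf P$ and $S_X\cap S_Y\in\mathbf P$, then $(S_X,S_Y)$ is an equilibrium assortment pair for some $a_1>\dots>a_n>0$ and $k>0$.*

Reading down the ranking, one sees shared types, then exclusive types, then types that nobody offers. By part (ii), the exclusive types may be assigned to the brands in any pattern.

Part (i) would follow at once from (4) if a brand always preferred a weaker rival within a type. It does not. For every $\rho>0$, the index $\psi(\rho,y)$ first *increases* in $y$ and only then decreases. A product placed next to an expensive rival product draws some of its customers from that product, and so cannibalizes less of the brand's own line.

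The proof shows that this effect cannot overturn the ranking in equilibrium. An exclusive type must be worth at least $k$ to its owner and at most $k$ to the rival, and this limits how unequal the brands can become.

### 3.2. Brand-Specific Fixed Costs

That argument needs both brands to face the same $k$, and so does the conclusion.

**Proposition 2.** *For every $\mu>1$, there is an instance with brand-specific fixed costs $k_X,k_Y>0$ that has an equilibrium of the following form. Type $n$ is strictly less popular than every other type and is shared, one other type is offered by neither brand, and all remaining types are exclusive to $X$. There is at least one such exclusive type, and $Y$'s strategy is its unique best response.*

Both the union and the intersection property fail here. Moreover, $Y$'s best response does not depend on $k_X$, so it is also a best response in the game with common cost $k_Y$.

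Among the types that its rival offers, $Y$ selects only the least popular. This answers the question in footnote 8 of Kök and Xu (2011) in the negative. Brand $Y$ also prefers that type to a more popular one that its rival does not offer. Thus their Proposition 8(ii), whose proof treats brands with identical assortments and prices, does not extend to arbitrary rival strategies. Proposition 1 confirms that the union property they derive from it is nevertheless true.

## 4. The Complexity of Competitive Assortments

We return to a common fixed cost. Proposition 1 leaves open who owns each exclusive type, and one might hope that a simple rule, such as alternating ownership, finds an equilibrium whenever there is one.

### 4.1. Equilibria as Balanced Partitions

**Proposition 3.** *For every $\mu>1$, there is a rational $\Lambda>1$ with the following property. Let $w_2>\dots>w_n$ be positive integers with $w_2\le\Lambda w_n$. There is an instance with rational $a_1>\dots>a_n$ and rational $k$ whose equilibrium assortments are exactly the pairs*

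$$S_X=\{1\}\cup J,\qquad S_Y=\{1\}\cup\bar J,\qquad\text{with}\quad\sum_{t\in J}w_t=\sum_{t\in\bar J}w_t,$$

*where $J\subseteq\{2,\dots,n\}$ and $\bar J$ is its complement in that set. Each such pair has unique equilibrium prices. For fixed rational $\mu$, the instance can be computed in polynomial time.*

In the construction, each of the types $2,\dots,n$ can support one brand but not two, and type 1 can barely support both. The brand with the larger exclusive business values type 1 less. It has more sales to cannibalize, and its smaller rival prices more aggressively. Any imbalance leads it to drop type 1. Yet type 1 cannot be exclusive either, because its owner would raise the price enough to invite entry. Only exact balance is stable.

### 4.2. Lower Bounds

Call a family of assortment pairs a *candidate list* for $(n,\mu)$ if it contains an equilibrium pair of every instance with $a_1>\dots>a_n$ that has an equilibrium. It need not contain all equilibria.

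**Proposition 4.** (i) *For every fixed rational $\mu>1$, it is NP-hard to decide whether an instance, given by rational $a_1>\dots>a_n$ and $k$ in binary, has an equilibrium.*

(ii) *For every $\mu>1$ and odd $n\ge5$, the size of the smallest candidate list lies between*

$$\binom{n-3}{(n-5)/2}=\Theta(2^n/\sqrt n)\qquad\text{and}\qquad 2^{n+2}-n-3 .$$

Part (ii) requires no complexity assumption. The ranking reduces the $4^n$ assortment pairs to roughly $2^n$, and it can do little more. Part (i) shows that, unless P = NP, using the numerical data as well does not give an efficient exact test for existence.

## 5. Summary and Comparison of the Models

Table 1 sets our results beside those of Kök and Xu (2011), from which the first three rows are taken. The type-primary rows assume symmetric brands and a common fixed-plus-linear cost. Popularities are taken to be distinct.

**Table 1. What the Popularity Ranking Determines**

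| Choice model | Management | Structure | Candidates |
|---|---|---|---|
| Brand-primary | Centralized | $S_X,S_Y\in\mathbf P$ | At most $(n+1)^2$ |
| Brand-primary | Decentralized | $S_X,S_Y\in\mathbf P$ | At most $(n+1)^2$ |
| Type-primary | Centralized | Union and intersection in $\mathbf P$ | $O(n^2)$ |
| Type-primary | Decentralized | Union and intersection in $\mathbf P$ | $O(2^n)$, and $\Omega(2^n/\sqrt n)$ for odd $n$ |

The last two rows have the same structure but very different numbers of candidates. A category manager does not care which of two symmetric brands supplies an exclusive type, so two cutoffs describe the decision. Under competition, ownership determines each brand's markups and its willingness to remain in the shared types.

## 6. Conclusion

With symmetric brands and a common fixed cost, competitive assortments under type-primary choice obey one more popularity rule than was previously known, and no others. They cannot be reduced to a polynomial list of candidates, and deciding whether a pure equilibrium exists is NP-hard.

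Our results have limitations. The reduction is from Partition and concerns exact equilibria, so it does not rule out pseudopolynomial algorithms or efficient methods for approximate equilibria. In the hard instances the purchase probability is small, although it is bounded below by a positive constant that depends only on $\mu$. Finally, we do not treat general concave operational costs.

## Appendix

**Lemma 1.** *Write $s=x/(x+y)$, $z=1-s$, $N=(x+y)^\gamma$, and $\Delta=N-y^\gamma$, evaluated at the maximizer of $f(\cdot\,;\rho,y)$.*

(a) *The maximizer is the unique solution of (1), and $\psi(\rho,0)=e^{-1-\rho}$.*

(b) *$\partial\psi/\partial\rho=-\Delta$ and $0<\Delta\le\psi$, with equality when $y=0$. Hence $e^\rho\psi(\rho,y)$ is nondecreasing in $\rho$.*

(c) *Let $g(s)=(1-\sigma s)(1-s)^{-\sigma}$. For $y>0$, the quantities $\partial\psi/\partial y$, $\psi-sN$, and $\rho(g(s)-1)-\sigma s$ have the same sign. For $\rho=0$, this sign is negative. For $\rho>0$, it changes exactly once as $y$ grows, from positive to negative, so $\psi(\rho,\cdot)$ is single-peaked on $[0,\infty)$.*

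(d) *If $\psi(\rho,y)>\psi(\rho,0)$, then $\rho(z^\gamma-z)>\sigma s\ln(1/s)$.*

(e) *If $\rho\ge\gamma(1+\ln\mu)$, then $\psi(\rho,e^{-\mu(1+\rho)})>\psi(\rho,0)$.*

*Proof.* (a) We have $\partial f/\partial m=\gamma sN[1+\rho-m(1-\sigma s)]$. The function $m(1-\sigma s)$ is nonpositive for $m\le0$ and increases strictly to infinity for $m>0$. When $y=0$, the solution is $m=\mu(1+\rho)$.

(b) The derivative follows from the envelope theorem. We have $\psi=N[\gamma ms-\rho(1-z^\gamma)]$ and $\Delta=N(1-z^\gamma)$. By (1), $\psi\ge\Delta$ is equivalent to $z^\gamma(1-\sigma s)\ge z$. This follows from Bernoulli's inequality $z^\sigma\le1-\sigma s$, and it is an equality when $z=0$.

(c) The envelope theorem and the identity $\gamma m=1+\rho-\sigma mz$ give

$$\mu y\,\frac{\partial\psi}{\partial y}=\psi-sN=Nz\left[\rho(z^{-\sigma}-1)-\sigma ms\right]=\frac{Nz}{1-\sigma s}\left[\rho(g(s)-1)-\sigma s\right].$$

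Here $g'(s)=\sigma\gamma s(1-s)^{-1-\sigma}$. For $\rho>0$, the last bracket is therefore strictly convex in $s$, vanishes with negative slope at $0$, and tends to infinity at $1$. Also, $y=(z/s)\exp[-(1+\rho)/(1-\sigma s)]$ decreases from $\infty$ to $0$ as $s$ goes from $0$ to $1$. This parametrization shows that $\psi$ is continuous at $y=0$, and the claims follow.

(d) For any markup, optimal or not, put $v=sN$. Then $\gamma m=\ln(1/v)+\sigma\ln s$, so

$$f=v\left[\ln(1/v)-\rho\right]+N\left[\rho(z^\gamma-z)-\sigma s\ln(1/s)\right].\tag{6}$$

The first term is at most $e^{-1-\rho}$, with equality at $v=e^{-1-\rho}$. This proves (d).

(e) Choose the markup for which $s=z^\gamma$. Then $v=y^\gamma=e^{-1-\rho}$. Let $\ell=\ln(s/z)>0$, so that $\sigma\ln(1/s)=\gamma\ell$. The second bracket in (6) equals $s[\rho(1-e^{-\ell})-\gamma\ell]$. From $s=z^\gamma\le1-\gamma s$ we get $\ell\le\ln\mu$. Since $\ell<(1+\ell)(1-e^{-\ell})$, the bracket is positive. □

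Lemmas 2–4 concern an equilibrium with common cost $k$. Let $\psi_b^0$, $\psi_b^1$, and $\psi_b^2$ denote brand $b$'s index at $\rho_b$ when the rival is absent, charges its exclusive markup, and charges its shared markup, respectively. The three cases correspond to increasing values of the second argument of $\psi$. If some type is shared, then both revenues are positive, and Lemma 1(c) gives

$$\psi_b^1>\min\{\psi_b^0,\psi_b^2\}.\tag{7}$$

All of brand $b$'s markups are at most $\mu(1+\rho_b)$, so its market share is at least $\rho_b/(1+\rho_b)$. The two market shares sum to less than one, and hence

$$\rho_X\rho_Y<1.\tag{8}$$

**Lemma 2.** *Suppose that $X$ has an exclusive type and $S_Y\neq\varnothing$. Let $F=\psi_Y^1/\psi_X^0$. Then $F\le1+2\rho_Y$. If $Y$ has both an exclusive and a shared type, then $F\le1+2\rho_Y/(2+\rho_Y)$.*

*Proof.* Let $i$ be exclusive to $X$, and put $p=a_i\psi_X^0/D$ and $\beta=a_i\psi_Y^1/D=Fp$. By (2) and (3), dropping $i$ at unchanged prices costs $X$ revenue $p/(1-p)$. By (2), (3), and Lemma 1(b), $Y$ can gain revenue at least $\beta/(1+\beta)$ by adding $i$. Thus

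$$\frac{\beta}{1+\beta}\le k\le \frac{p}{1-p},$$

which gives $F\le1+2\beta$.

Summing (4) for $Y$ over $j\in S_Y$ and using (3), we obtain $|S_Y|\beta D\le\rho_YB_Y$. Since $B_Y\le D$, we have $\beta\le\rho_Y$. If $Y$ has an exclusive type $l$ and a shared type, then $|S_Y|\ge2$, and (4) gives $B_Y\le D-a_l\psi_Y^0\le D(1-\beta)$. Hence $\beta\le\rho_Y/(2+\rho_Y)$. □

**Lemma 3.** *If some type is shared and brand $b$ has no exclusive type, then $\psi_b^2\le\psi_b^0$.*

*Proof.* Take $b=Y$. Let $s$ be $Y$'s share within a shared type, $z=1-s$, and $L=m_X-m_Y=\ln(s/z)$. Let $P_S$ and $P_E$ be the total market shares of the shared and the exclusive types. By (1),

$$\frac{\rho_Y}{1+\rho_Y}=\frac{\gamma sP_S}{1-\sigma s},\qquad \frac{\rho_X}{1+\rho_X}=\frac{\gamma zP_S}{1-\sigma z}+P_E.\tag{9}$$

If $s<z$, then (9) gives $\rho_X>\rho_Y$, contrary to (5). So $L\ge0$, and by symmetry $L=0$ when $P_E=0$.

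Substituting $P_E<1-P_S$ in the second equation gives $sP_S<1/m_X$. Thus $\rho_Y=\gamma m_YsP_S<\gamma m_Y/(m_Y+L)$. Because $m_Y\le\mu(1+\rho_Y)$,

$$\mu\rho_Y+\frac{L\rho_Y}{1+\rho_Y}<1.\tag{10}$$

Suppose that $\psi_Y^2>\psi_Y^0$. We first show that $L<0.9$. Otherwise $X$ has an exclusive type, and (7) and Lemma 2 give $e^{\rho_X-\rho_Y}<F\le1+2\rho_Y$. Since $m_Y\ge1$ and $s-z=z(e^L-1)\ge zL$,

$$\rho_X-\rho_Y=L+\sigma\left[m_Y(s-z)-zL\right]\ge L.$$

Hence $\rho_Y>(e^{0.9}-1)/2>0.7$. The left side of (10) then exceeds $0.7+0.63/1.7>1$, a contradiction.

Next put $\ell=\ln(1/z)$. Lemma 1(d) says that $\rho_Y>1/(QE)$, where

$$Q=\frac{z\ln(1/z)}{s\ln(1/s)},\qquad E=\frac{e^{\sigma\ell}-1}{\sigma\ell}\ge1 .$$

As a function of $L$, $Q$ equals 1 at $L=0$. By concavity of $t\mapsto t^\tau$,

$$\frac{d\ln Q}{dL}=-1+\int_0^1(z^\tau+s^\tau)\,d\tau\le-1+\frac1{\ln2}<0.45 .$$

So $Q\le q:=e^{0.45L}$. Since $L<0.9$, we have $q<1.5$ and $\ell=\ln(1+e^L)<1.25$. Also, $q-1/q\le0.9L\cosh(0.405)\le L$. These bounds give

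$$q(E-1)=\sum_{j\ge1}\frac{q\ell^j}{(j+1)!}\,\sigma^j\le\sum_{j\ge1}\sigma^j=\mu-1,\qquad \frac{L}{1+qE}\ge\frac{q-1/q}{(1+q)E}=\frac{q-1}{qE}.$$

The left side of (10) increases in $\rho_Y$, so it exceeds

$$\frac{\mu}{qE}+\frac{L}{1+qE}\ge\frac{\mu+q-1}{qE}\ge1 .$$

This contradicts (10). □

**Lemma 4.** *If some type is shared and both brands have exclusive types, then $\psi_b^2\le\psi_b^1$ for both brands, and $\psi_b^1\le\psi_b^0$ for at least one brand.*

*Proof.* Let $i$ be exclusive to $X$ and $l$ to $Y$. By (4), $a_i\psi_X^0\ge a_l\psi_X^1$ and $a_l\psi_Y^0\ge a_i\psi_Y^1$. Hence $\psi_X^1\psi_Y^1\le\psi_X^0\psi_Y^0$, which proves the second claim.

For the first claim, suppose without loss of generality that $\psi_Y^2>\psi_Y^1$. By Lemma 1(c), $\psi(\rho_Y,\cdot)$ has positive derivative at $e^{-\mu(1+\rho_X)}$. Together with the product inequality, this gives

$$\psi_Y^2>\psi_Y^1>\psi_Y^0,\qquad \psi_X^1<\psi_X^0.\tag{11}$$

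Let $m$ and $s=1-z$ be the markup and share that attain $\psi_Y^1$. Then $m=\mu(1+\rho_X)-\ln(s/z)$ and $N=z^{-\gamma}\psi_X^0$. Lemma 1(c) gives

$$\rho_Y(g(s)-1)>\sigma s,\qquad \psi_Y^1>sN.\tag{12}$$

*Case 1: $\rho_X\le\rho_Y$.* We have $g(s)-1\le\sigma\gamma s\int_0^s(1-\tau)^{-2}d\tau=\sigma\gamma s^2/z$. The first inequality in (12) thus yields $s/z>\mu/\rho_Y$. The second yields $\gamma m-1>\rho_Y(1-z^\gamma)/s\ge\gamma\rho_Y$. Therefore

$$\rho_X>\gamma\left[\ln(s/z)+\rho_Y\right]>\gamma\left[\ln\mu+\rho_Y-\ln\rho_Y\right]\ge\gamma(1+\ln\mu).$$

By Lemma 1(e), $\psi(\rho_X,e^{-\mu(1+\rho_X)})>\psi_X^0$. Since $0<e^{-\mu(1+\rho_Y)}\le e^{-\mu(1+\rho_X)}$, single-peakedness gives $\psi_X^1>\psi_X^0$, contrary to (11).

*Case 2: $\rho_X>\rho_Y$.* By (8), $\rho_Y<1$. By (11) and Lemma 2,

$$e^{\rho_X-\rho_Y}<F<\min\{5/3,\ 1+\rho_Y\}.\tag{13}$$

In particular, $\rho_X<2\rho_Y$.

Suppose that $m_X\le\mu(1+\rho_Y)$. Then $\psi_Y^2>\psi_Y^0$ and single-peakedness imply that $e^\rho\psi(\rho,e^{-\mu(1+\rho_Y)})>e^{-1}$ at $\rho=\rho_Y$. By Lemma 1(b), the same holds at $\rho=\rho_X$. This says $\psi_X^1>\psi_X^0$, contrary to (11).

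Thus $m_X>\mu(1+\rho_Y)$. By (5), $X$ has less than half of each shared type, so $m_X<(1+\rho_X)/(1-\sigma/2)$. It follows that

$$\frac{\mu+1}{2}<\frac{1+\rho_X}{1+\rho_Y}<\frac{1+2\rho_Y}{1+\rho_Y}<\frac32,$$

and so $\gamma>1/2$.

Finally, (12) and $\rho_Y<1$ give $z^{-\sigma}>(1+\sigma s)/(1-\sigma s)\ge e^{2\sigma s}$. Hence $-\ln(1-s)/s>2$. This function is increasing and is below 2 at $s=0.79$, so $s>0.79$. By (12),

$$F>sz^{-\gamma}>0.79/\sqrt{0.21}>1.7,$$

contrary to (13). □

The constructions use three constants:

$$\theta_0=\psi(0,0),\qquad\theta_1=\psi(0,e^{-\mu}),\qquad\theta_2=\psi(0,e^{-2/(1+\gamma)}).$$

Here $\mu$ and $2/(1+\gamma)$ are the exclusive and shared markups at zero revenue. By Lemma 1, $\theta_0>\theta_1>\theta_2>0$. From now on, constants in asymptotic notation depend only on $\mu$.

**Lemma 5.** *There is $\varepsilon_0>0$, depending only on $\mu$, such that the following holds whenever $\sum_ta_t\le\varepsilon\le\varepsilon_0$. Every assortment pair has a unique price equilibrium. Against the rival's strategy in that price equilibrium, for every $S$ and $t\notin S$,*

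$$R(S\cup\{t\})-R(S)=a_t\theta_i\,(1+O(\varepsilon)).\tag{14}$$

*Here $i=0$ if the rival does not offer $t$, $i=1$ if $t$ is exclusive to the rival in the given pair, and $i=2$ if $t$ is shared in that pair.*

*Proof.* Given $(\rho_X,\rho_Y)\in[0,1]^2$, set the markups by (1) and (5), and let $\Phi(\rho_X,\rho_Y)$ be the resulting pair of revenues. By (3), all optimal revenues are at most $\theta_0\varepsilon$. By (2) and (3), the price equilibria are therefore exactly the fixed points of $\Phi$.

The map $\Phi$ depends on the assortments only through three total weights: those of the shared types and of each brand's exclusive types. It is jointly smooth in these totals and the revenues, and it vanishes when the totals vanish. Its values and its derivatives in the revenues are thus $O(\varepsilon)$. For small $\varepsilon_0$, it is a contraction of the square with constant at most $1/2$. By the implicit function theorem, the fixed point is smooth in the three totals.

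Write $R=R(S)$ and $R'=R(S\cup\{t\})$. Subtracting the two instances of (3) gives

$$(R'-R)B_X+\sum_{j\in S}a_j\left[\psi(R,y_j)-\psi(R',y_j)\right]=a_t\psi(R',y_t).\tag{15}$$

By Lemma 1, each bracket lies between $0$ and $\theta_0(R'-R)$. Also, $B_X=1+O(\varepsilon)$, $R'=O(\varepsilon)$, and the rival's markups are within $O(\varepsilon)$ of their values at zero revenue. This proves (14). □

**Proof of Proposition 1.** (i) Suppose that $a_i>a_j$ and that fewer brands offer $i$ than $j$. There are three cases.

(1) Type $i$ is not offered and $j$ is exclusive. Then the owner of $j$ violates (4).

(2) Type $i$ is not offered and $j$ is shared. By Lemma 3 or Lemma 4, some brand has $\psi_b^2\le\psi_b^0$. That brand violates (4).

(3) Type $i$ is exclusive and $j$ is shared. Let $b$ be the brand that does not offer $i$. If $b$ has no exclusive type, Lemma 3 and (7) give $\psi_b^2\le\psi_b^1$. Otherwise Lemma 4 gives the same inequality. So $b$ violates (4).

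(ii) Fix strictly decreasing positive ratios $a_t/k$ that lie above $1/\theta_2$ for shared types, in $(1/\theta_0,1/\theta_1)$ for exclusive types, and below $1/\theta_0$ for the remaining types. Let $k$ be small, and take the price equilibrium from Lemma 5. By (14), whatever else a brand offers, each type in its prescribed assortment adds more than $k$ to its revenue, and each other type adds less. Both brands are therefore best responding. □

**Proof of Proposition 2.** We choose the revenues first and then the weights. Let $\rho_X=\rho$ be large and $\rho_Y=1/(2\rho)$. Define $s=1-z$, $m_X$, and $m_Y$ by (5) and (1). Since $m_Y\le2\mu$ and $m_X\ge1+\rho$, we have $z=O(e^{-\rho})$. Hence $m_X=1+\rho+o(1)$ and $m_Y=\mu+o(1)$. Put $x=e^{-m_X}$ and $y=e^{-m_Y}$.

Define $P_S$ and $P_E$ by (9). Then $P_S=(1+o(1))/(2\rho)$, $P_E\to1$, and $P_E<\rho/(1+\rho)$. Thus $P_S+P_E<1$ for large $\rho$. Set

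$$D=\frac1{1-P_S-P_E},\quad a=\frac{P_SD}{(x+y)^\gamma},\quad W=P_EDe^{1+\rho},\quad h=\lceil W/a\rceil-1,\quad a'=W/h.$$

Because $W/a=\Theta(\rho e^\rho)$, we have $1<a'/a\le1+1/h=1+O(e^{-\rho})$.

Take $h+1$ types of weight $a'$ and a last type $n$ of weight $a$. Let both brands offer type $n$, at markups $m_X$ and $m_Y$. Let $X$ also offer $h$ of the other types, at markup $\mu(1+\rho)$. By construction, the revenues are $\rho_X$ and $\rho_Y$, so these prices form a price equilibrium. It remains to choose the fixed costs.

*Brand $Y$.* All maximizing markups at revenue $\rho_Y$ lie in $[1,2\mu]$. The definition of $f$ therefore gives, for small $\xi$,

$$\psi(\rho_Y,\xi)=\psi_Y^0+\rho_Y\xi^\gamma+O(\xi).$$

Thus $\psi_Y^2-\psi_Y^0$ is positive and of order $e^{-\gamma\rho}/\rho$, whereas $\psi_Y^1-\psi_Y^0=O(e^{-\rho})$. For large $\rho$, it follows that $a\psi_Y^2>a'\max\{\psi_Y^0,\psi_Y^1\}$. By (3), $R(\{t\})<R(\{n\})=\rho_Y$ for all $t\ne n$.

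Since $\psi$ decreases strictly in its first argument, (3) also gives $R(S)<\sum_{t\in S}R(\{t\})$ when $|S|\ge2$. So $R(S)<\rho_Y|S|$ for every nonempty $S\neq\{n\}$. If $k_Y$ is slightly below $\rho_Y$, then $\{n\}$ is the only assortment with positive profit.

*Brand $X$.* Evaluating $f$ at $m=1+\rho$ gives

$$\psi_X^2/\psi_X^0\ge\gamma y^{-\sigma}+o(1)=e^{\mu-1}/\mu+o(1).$$

Since $e^{\mu-1}>\mu$, we have $a\psi_X^2>a'\psi_X^0$ for large $\rho$. Let $R_1(q)$ and $R_0(q)$ be $X$'s optimal revenues from $q$ types of weight $a'$, with and without type $n$, respectively. The last inequality and (3) give $R_0(h+1)<R_1(h)$.

Treat $q$ as real and differentiate (3), using $B_X=1+ay^\gamma$:

$$R_1'(q)=\frac{a'}{qa'+e^{1+R_1}(1+aN)},\qquad R_0'(q)=\frac{a'}{qa'+e^{1+R_0}(1+ay^\gamma)}.$$

Here $N$ is evaluated at the maximizer for $\psi(R_1,y)$. Because $R_0\le R_1$ and $y^\gamma\le N$, we have $R_0'\ge R_1'$. If $\tilde s$ is $X$'s share at that maximizer, then (1) gives $0<dm/dR_1\le1/(1-\sigma \tilde s)$. Hence $d\ln N/dR_1\ge-\gamma \tilde s/(1-\sigma \tilde s)\ge-1$. So $e^{R_1}N$ is nondecreasing, and $R_1$ is concave.

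Set $k_X=R_1(h+1)-R_1(h)>0$. By concavity, $q=h$ is optimal among assortments that contain $n$. Among those that do not, $q=h+1$ is optimal, because every increment of $R_0$ up to that point is at least $k_X$. The two assortments have the same size, and the first has the higher revenue. Thus $X$ is best responding. □

**Proof of Proposition 3.** Fix rationals with $\theta_2/\theta_0<\eta_1<\eta_2<\theta_2/\theta_1$, and let $\Lambda=\eta_2/\eta_1$. Let $\varepsilon>0$ be a sufficiently small rational that depends only on $\mu$. Set

$$a_1=\varepsilon/n,\qquad \nu=\eta_2a_1/w_2,\qquad a_t=\nu w_t\quad(t\ge2).$$

Then $\eta_1a_1\le a_t\le\eta_2a_1<a_1$ for $t\ge2$, and the total weight lies in $[\eta_1\varepsilon,\varepsilon]$. We will choose $k=a_1\theta_2(1+O(\varepsilon))$.

*Step 1: the form of an equilibrium.* For small $\varepsilon$,

$$a_t\theta_1<k<a_t\theta_0\quad(t\ge2),\qquad k<a_1\theta_1,$$

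with relative margins that dominate the error in (14). Any equilibrium is a price equilibrium, so (14) applies to it. A type $t\ge2$ would be added if it were not offered, and dropped if it were shared. Type 1 would be added by any brand that lacked it. Thus $S_X=\{1\}\cup J$ and $S_Y=\{1\}\cup\bar J$ for some $J$.

Conversely, take any such pair with its unique price equilibrium. By (14), every best response of $X$ contains $J$ and avoids $\bar J$, whatever it does with type 1. The same holds for $Y$ with the sets reversed. The pair is therefore an equilibrium exactly when neither brand gains by dropping type 1 and repricing.

*Step 2: the effect of imbalance.* Let $A_X$ and $A_Y$ be the total weights of $J$ and $\bar J$. Brand $X$'s revenue loss from dropping type 1 is $\rho_X-R(J)$. By (15), it equals $a_1G(a_1,A_X,A_Y)$, where

$$G=\frac{\psi(\rho_X,e^{-m_Y})}{1+a_1e^{-\gamma m_Y}+A_Ye^{-1-\rho_Y}+A_X\int_0^1e^{-1-\tau\rho_X-(1-\tau)R(J)}\,d\tau}.$$

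The function $G$ depends only on $\mu$ and its three arguments. It is smooth near the origin, and $G(0)=\theta_2$. Brand $Y$'s loss is $a_1G(a_1,A_Y,A_X)$.

We differentiate $G$ at the origin in the direction $(0,1,-1)$. The denominator has derivative $\theta_0-\theta_0=0$. By (3), $\rho_b=\theta_0A_b+\theta_2a_1$ to first order, so $(\rho_X,\rho_Y)$ has derivative $\theta_0(1,-1)$. Differentiating (1) for the two brands shows that $m_Y$ has derivative

$$-\frac{2(1+\gamma)\theta_0}{3+\gamma^2}<0.$$

Both arguments of $\psi$ in the numerator therefore increase. By Lemma 1, both partial derivatives of $\psi$ are negative at $\rho=0$. Hence the directional derivative of $G$ is negative at the origin, and it is at most $-2\zeta$ on a neighborhood of the origin, for some $\zeta=\zeta(\mu)>0$.

Put $A=\sum_{t\ge2}a_t$ and

$$M(\delta)=a_1G\left(a_1,\tfrac{A+\delta}2,\tfrac{A-\delta}2\right).$$

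For small $\varepsilon$, we have $M'\le-\zeta a_1$ throughout $[-A,A]$.

*Step 3: the fixed cost.* Choose a rational $k$ in the middle half of the interval $(M(\nu),M(0))$. Then $k=a_1\theta_2(1+O(\varepsilon))$, as required. By Step 1, the pair is an equilibrium exactly when $M(|A_X-A_Y|)\ge k$. Since $A_X-A_Y$ is an integer multiple of $\nu$, this holds exactly when $A_X=A_Y$.

The interval has length at least $\zeta a_1\nu$, so polynomially many bits of its endpoints suffice to choose $k$. For fixed rational $\mu$, these bits can be computed in polynomial time by iterating the contraction $\Phi$ and solving the monotone scalar equations (3) and (5) by bisection. □

**Proof of Proposition 4.** (i) Partition asks whether given positive integers $b_1,\dots,b_p$ can be split into two groups with equal sums. It is NP-complete (Garey and Johnson 1979). Let $K=1+\sum_ib_i$, and form the $2p$ distinct integers

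$$H+K2^i,\qquad H+K2^i+b_i\qquad(i=1,\dots,p).$$

Here $H\ge K2^{p+1}$ is an integer of polynomial length, large enough that the ratio of the largest number to the smallest is at most $\Lambda$.

A signed sum of these numbers has the form

$$2H\sum_ie_i+2K\sum_ie_i2^i+\sum_i\pm b_i,\qquad e_i\in\{-1,0,1\}.$$

If it vanishes, the sizes of $H$ and $K$ force first $\sum_ie_i=0$ and then $\sum_ie_i2^i=0$. The latter forces every $e_i=0$, and so $\sum_i\pm b_i=0$. Conversely, an equal split of the $b_i$ gives an equal split of the new numbers by placing the two members of each pair on opposite sides. Proposition 3 completes the reduction.

(ii) By Proposition 1(i), the pairs with popular union and intersection form a candidate list. Counting by the number $h$ of exclusive types, there are $\sum_{h=0}^n(n-h+1)2^h=2^{n+2}-n-3$ of them.

For the lower bound, take any $J\subseteq\{2,\dots,n\}$ of size $(n-1)/2$ that contains both $2$ and $n$. Let $\chi_t=1$ on $J$ and $\chi_t=-1$ on $\bar J$. On the open convex cone $w_2>\dots>w_n>0$, the form $\chi\cdot w$ is positive near $(1,0,\dots,0)$ and negative near $(1,\dots,1,0)$. It therefore vanishes somewhere in the cone. Adding a large multiple of $(1,\dots,1)$ preserves this equality and achieves $w_2<\Lambda w_n$.

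The points with these properties form a nonempty, relatively open subset of the hyperplane $\chi\cdot w=0$. Choose a rational one that lies on no hyperplane $\chi'\cdot w=0$ with a sign vector $\chi'\ne\pm\chi$, and scale it to integers. By Proposition 3, some instance has only two equilibrium assortment pairs: $(\{1\}\cup J,\{1\}\cup\bar J)$ and its mirror image. Every candidate list must contain one of the two.

Since $2\in J$, different sets $J$ give disjoint requirements. There are $\binom{n-3}{(n-5)/2}$ such sets. □

## References

Anderson, S. P., A. de Palma. 1992. Multiproduct firms: A nested logit approach. *J. Indust. Econom.* **40** 261–276.

Besbes, O., D. Sauré. 2016. Product assortment and price competition under multinomial logit demand. *Production Oper. Management* **25**(1) 114–127.

Caragiannis, I., X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, A. A. Voudouris. 2017. Efficiency and complexity of price competition among single-product vendors. *Artificial Intelligence* **248** 9–25.

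Davis, J. M., G. Gallego, H. Topaloglu. 2014. Assortment optimization under variants of the nested logit model. *Oper. Res.* **62**(2) 250–273.

Federgruen, A., M. Hu. 2015. Multi-product price and assortment competition. *Oper. Res.* **63**(3) 572–584.

Gallego, G., R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Oper. Res.* **62**(2) 450–461.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman, San Francisco.

Kök, A. G., Y. Xu. 2011. Optimal and competitive assortments with endogenous pricing under hierarchical consumer choice models. *Management Sci.* **57**(9) 1546–1563.

Kunnumkal, S., V. Martínez-de-Albéniz. 2019. Tractable approximations for assortment planning with product costs. *Oper. Res.* **67**(2) 436–452.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing Service Oper. Management* **13**(4) 549–563.

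Nocke, V., N. Schutz. 2018. Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* **86**(2) 523–557.

Rusmevichientong, P., Z.-J. M. Shen, D. B. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.* **58**(6) 1666–1680.

van Ryzin, G., S. Mahajan. 1999. On the relationship between inventory costs and variety benefits in retail assortments. *Management Sci.* **45**(11) 1496–1509.

Zhu, H., T. He, M. Tawarmalani. 2026. Optimal pricing under logit-based choice model. Preprint, arXiv:2611.37009.
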